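# Quadratic Gaps in Mixed-Integer Sensitivity Analysis via Branch-and-Bound Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dual bounds for a bounded mixed-integer linear program (MILP) whose objective, right-hand side and constraint matrix change by $\Delta$ after a nominal solve. Deza, Badilla and Dey obtain such bounds from multipliers stored in the nominal branch-and-bound tree. For linear programs satisfying a Slater-type condition, they prove that the gap is $O(\|\Delta\|)$. We extend their inequality to MILPs under a weaker hypothesis, and then improve its order. After offline branching on continuous variables, the same online recursion has gap at most $C\|\Delta\|^2+\varepsilon\|\Delta\|$, with $C$ independent of $\varepsilon$ and with no nondegeneracy assumption. The tree has size $O(\log(1/\varepsilon))$ if the optimal set is finite, and $O(\varepsilon^{-p})$ if it has dimension $p\ge1$. Both rates are optimal. In the finite case, letting the branching thresholds move with $\|\Delta\|$ removes the term $\varepsilon\|\Delta\|$. Finally, for mixed-binary programs with any normalized matrix and most right-hand sides and costs, the gap is quadratic with a polynomial constant and no Slater-type condition. This is achieved with at most $2N^*+4n$ nodes, where $N^*$ is the size of the smallest tree solving the nominal instance.

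**Keywords:** Sensitivity Analysis · Mixed-Integer Linear Programming · Branch-and-Bound · Smoothed Analysis

## 1 Introduction

Planning models such as unit commitment and facility location are often solved many times with slightly different data. Much work can be spent on one nominal instance, but later queries must be answered quickly. A dual bound obtained from the nominal solve is useful for these queries only if it stays close to the new optimal value.

We consider the family of problems, indexed by $\Delta=(\Delta_A,\Delta_b,\Delta_c)$,

$$z(\Delta)=\min\{(c+\Delta_c)^\top x:\ (A+\Delta_A)x\ge b+\Delta_b,\ \ell\le x\le u,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal I\}.\tag{$P(\Delta)$}$$

Here $A\in\mathbb R^{m\times n}$ with $m,n\ge 1$, and the bounds $\ell,u$ are finite and are integral on $\mathcal I$. Infeasible problems have value $+\infty$. We write $z_0=z(0)$, $M=\max\{\|\ell\|_\infty,\|u\|_\infty\}$ and

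$$\|\Delta\|=\|\Delta_A\|_{1,1}+\|\Delta_b\|_1+\|\Delta_c\|_1,$$

where $\|\cdot\|_{1,1}$ is the sum of the absolute entries. In an *offline* phase we build a tree and store Lagrange multipliers at its nodes. In the *online* phase we receive $\Delta$ and must return a bound $f(\Delta)\le z(\Delta)$ without solving a linear program (LP).

Deza, Badilla and Dey [1] developed this scheme for changes in all three blocks of data. Their main theorem concerns the case $\mathcal I=\emptyset$, where $f$ is the Lagrangian bound at a basic optimal nominal multiplier. Suppose that $P(0)$ and $P(\Delta)$ are feasible, and that either $\Delta_A=0$ or some nominally feasible $x^0$ satisfies

$$[\Delta_b]_i+M\sum_{j}|[\Delta_A]_{ij}|\le (Ax^0-b)_i\qquad\forall i\in[m].\tag{1}$$

Then [1, Theorem 1] gives

$$z(\Delta)-f(\Delta)\le\kappa_A\|c\|_1\|\Delta_b\|_1+2M\|\Delta_c\|_1+2M\kappa_A\|c\|_1\|\Delta_A\|_{1,1},\tag{2}$$

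where $\kappa_A$ is the largest absolute entry of the inverse of an invertible submatrix of $[A^\top,I,-I]$. They also show that all three coefficients are tight for this $f$. For MILPs they prove that the tree bound is valid, but give no estimate of its gap. We show that the linear order in (2) can be improved by changing the stored tree.

**Related papers.** Dual bounds from a branch-and-bound tree, and the recursion that selects the best subtree, are due to Schrage and Wolsey [2] for right-hand-side changes. Matrix changes are treated by Dawande and Hooker [3] and, along a scalar parameter, by Derval et al. [4]. Multi-parametric methods describe the value function by partitioning the parameter space [5, 6], whereas our trees partition only the variable space. The directional derivative of a regular LP value function is a min-max over the primal and dual optimal sets [7, 8]; see [9, 10] for stability and higher-order expansions. Our construction can be viewed as a way to realize this min-max, up to a quadratic error, by a bound that is valid for every $\Delta$.

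Several of our tools are borrowed. We use Hoffman's error bound [11] and the resulting sharpness of LP optima [12]. The multipliers that cut away boxes around an isolated optimum are close to the Lagrangian variable bounds of Gleixner et al. [13]. Counting boxes near an optimal set is familiar from the cluster problem in global optimization [14]. Section 4 uses the isolation argument of [15, 16]. It also uses a translation argument of the kind applied to perturbed LPs in [17, 18], and an area estimate in the spirit of the theory of monotone maps [19]. Unlike the smoothed analysis of LP condition numbers in [20], it leaves $A$ deterministic.

**Main Contributions.**

1. *A linear bound for MILPs.* We extend (2) to every pure tree that solves the nominal MILP, under a hypothesis weaker than (1) that allows perturbed equality constraints (Theorem 1, part 1).
2. *A quadratic bound.* Offline refinement gives gap $C\|\Delta\|^2+\varepsilon\|\Delta\|$ for any $\varepsilon>0$. When the optimal set is finite, moving thresholds give gap $C\|\Delta\|^2$ (Theorem 1, parts 2 and 3).
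3. *Tightness.* The dependence of the tree size on $\varepsilon$ is optimal, and $2$ is the largest exponent attainable at logarithmic size (Proposition 1). On natural subspaces of perturbations, our hypothesis is necessary (Proposition 2).
4. *Polynomial constants.* For most data, a tree of nearly minimum size has a quadratic gap whose constant is polynomial and does not involve $\kappa_A$ (Theorem 2).

Section 2 defines the dual bounds and the hypothesis. Section 3 contains the worst-case results, Section 4 the smoothed result, and Section 5 concludes.

## 2 Tree duals with continuous branching

All distances are measured in $\|\cdot\|_\infty$, all multipliers are nonnegative, and $\bar M=\max\{1,M\}$.

### 2.1 Bounded Lagrangian duals on a tree

Given $\Delta$, put

$$d(x)=\Delta_b-\Delta_Ax,\qquad h_\lambda(x)=\Delta_c^\top x+\lambda^\top d(x).$$

For a box $Q\subseteq[\ell,u]$, let $z^Q(\Delta)$ be the value of the LP relaxation of $P(\Delta)$ over $Q$, and let $\phi^Q(d)=z^Q(0,d,0)$. The bounded Lagrangian of [1] is

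$$\mathcal L^Q_\Delta(\lambda)=\min_{x\in Q}\{c^\top x+\lambda^\top(b-Ax)+h_\lambda(x)\},$$

which has a closed form because $Q$ is a box. By LP duality, $z^Q(\Delta)=\sup_{\lambda\ge0}\mathcal L_\Delta^Q(\lambda)$, and the supremum is attained when it is finite.

A *tree* $\mathcal T$ has root box $[\ell,u]$. Each internal node is split either by $x_j\le t\ \vee\ x_j\ge t+1$, with $j\in\mathcal I$ and $t\in\mathbb Z$, or by $x_j\le t\ \vee\ x_j\ge t$, with $j\notin\mathcal I$. The tree is *pure* if only the first kind occurs. Each node $v$ has a box $Q_v$ and a nonempty finite list of multipliers, which is $\{0\}$ unless stated otherwise. The *size* of $\mathcal T$ is the total length of these lists.

Let $f^v(\Delta)$ be the largest value of $\mathcal L_\Delta^{Q_v}$ on the list of $v$. Following [2, 1], set $BB^v=f^v$ at a leaf, and

$$BB^v=\max\{f^v,\ \min\{BB^{v'},BB^{v''}\}\}$$

at a node with children $v',v''$. The dual bound is $f_{\mathcal T}=BB^{\rm root}$. Computing it takes one Lagrangian evaluation per stored multiplier.

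Induction on the tree gives two inequalities. If $\mathcal T'$ is obtained from $\mathcal T$ by pruning, and $x\in[\ell,u]$ is integral on $\mathcal I$, then

$$\min_{v\text{ leaf of }\mathcal T'}f^v(\Delta)\ \le\ f_{\mathcal T}(\Delta)\ \le\ \max_{v:\ x\in Q_v}f^v(\Delta).\tag{3}$$

The second inequality, applied to an optimal solution of $P(\Delta)$, shows that $f_{\mathcal T}\le z$. The function $f_{\mathcal T}$ is continuous. It cannot decrease under *extension*, that is, when leaves are branched or multipliers are added.

We say that $\mathcal T$ *solves* $P(0)$ if every leaf $v$ stores some $\lambda^v$ with $\mathcal L_0^{Q_v}(\lambda^v)\ge z_0$. The trees and multipliers used in [1] have this property.

A *sliding tree* has a fixed shape and fixed multipliers, but its thresholds on continuous variables are affine functions of $\|\Delta\|$. For each $\Delta$ it is an ordinary tree, so its bound is valid.

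### 2.2 Admissible perturbations

An *assignment* is a vector $y\in\mathbb Z^{\mathcal I}$ within the bounds. Its *slice* is $Q_y=\{x\in[\ell,u]:x_{\mathcal I}=y\}$. An LP has the single slice $[\ell,u]$. We call $y$ and $Q_y$ *optimal* if $Q_y$ contains an optimal solution of $P(0)$.

**Definition 1.** The perturbation $\Delta$ is *admissible* for a slice $Q$ if $\phi^Q(d(x))<\infty$ for all $x\in Q$. Equivalently, for every $x\in Q$ there is $x^0\in Q$ with

$$Ax^0+\Delta_Ax\ge b+\Delta_b.$$

**Remark 1.** For an LP, condition (1) supplies one $x^0$ that works for all $x$, so it implies admissibility. When $\Delta_A=0$, admissibility is just feasibility of $P(\Delta)$. Thus both cases of [1, Theorem 1] are covered. The new hypothesis is strictly weaker. On $[-1,1]^2$, write $x_1=0$ as two inequalities and perturb it to $x_1+tx_2=0$. This is admissible for $|t|\le1$, while (1) fails for every $t\ne0$.

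## 3 Worst-case analysis

The optimal set of $P(0)$ is a finite union of polytopes. Let $p$ be its dimension.

**Theorem 1.** *Let $P(0)$ be feasible, and let $\mathcal T$ be a pure tree that solves it, with leaf multipliers $\lambda^v$. There is a constant $C$, depending only on $P(0)$ and $\mathcal T$, such that the following hold.*

1. *Let $\beta=\max\{\kappa_A\|c\|_1,\max_v\|\lambda^v\|_\infty\}$. If $\Delta$ is admissible for at least one optimal slice, then*
$$z(\Delta)-f_{\mathcal T}(\Delta)\le\beta\|\Delta_b\|_1+2M\|\Delta_c\|_1+2M\beta\|\Delta_A\|_{1,1}.$$

2. *For each $\varepsilon\in(0,1/2]$ there is an extension $\mathcal T_\varepsilon$ of $\mathcal T$ such that*
$$z(\Delta)-f_{\mathcal T_\varepsilon}(\Delta)\le C\|\Delta\|^2+\varepsilon\|\Delta\|$$
*whenever $\Delta$ is admissible for all optimal slices. Its size is at most $C\log(1/\varepsilon)$ if $p=0$, and at most $C\varepsilon^{-p}$ if $p\ge1$.*

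3. *If $p=0$, there is a sliding extension $\mathcal S$ of $\mathcal T$ such that, for the same perturbations as in part 2,*
$$z(\Delta)-f_{\mathcal S}(\Delta)\le C\|\Delta\|^2.$$

**Remark 2.** For an LP and a one-node tree storing a basic optimal multiplier, $\beta=\kappa_A\|c\|_1$ and part 1 is exactly (2). Extension never weakens the bound, so $\mathcal T_\varepsilon$ then satisfies both (2) and part 2 for every perturbation covered by [1]. In general $C$ can be exponential in the dimension. It accounts, among other things, for the numbers of optimal assignments and optimal dual vertices. Section 4 addresses this dependence.

### 3.1 Proof of the gap bounds

The proof compares two errors. On a box of radius $w$ around an optimal point, the nominal multipliers lose $O(w\|\Delta\|+\|\Delta\|^2)$. A box at distance $w$ from the optimal set has a nominal surplus of order $w$, so it loses nothing once $w$ exceeds a constant multiple of $\|\Delta\|$. If the tree contains all scales $w$, the online recursion selects the right one.

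We first reduce matrix changes to right-hand-side changes.

**Lemma 1.** *For every nonempty box $Q$ and every $\Delta$,*
$$z^Q(\Delta)\le\sup_{x\in Q}\{\Delta_c^\top x+\phi^Q(d(x))\}.$$

*Proof.* Fix $\lambda\ge0$, and let $x$ attain the minimum defining $\mathcal L_0^Q(\lambda)$. Then

$$\mathcal L^Q_\Delta(\lambda)\le\mathcal L_0^Q(\lambda)+\lambda^\top d(x)+\Delta_c^\top x\le\phi^Q(d(x))+\Delta_c^\top x,$$

where the last step is weak duality. Take the supremum over $\lambda$. ∎

Let $\mathcal V$ be the finite set of $\lambda$-components of the vertices of $\{(\lambda,\xi,\zeta)\ge0:A^\top\lambda+\xi-\zeta=c\}$. This polyhedron is the dual feasible region for every box and every right-hand side. Hence

$$\phi^Q(d)=\max_{\lambda\in\mathcal V}\{\mathcal L_0^Q(\lambda)+\lambda^\top d\}\qquad\text{whenever }\phi^Q(d)<\infty.\tag{4}$$

The basic part of a vertex is an inverse basis matrix times $c$. So $\|\lambda\|_\infty\le\kappa_A\|c\|_1$ on $\mathcal V$, as in [1, Lemma 1].

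The next definition names the constants that enter the quadratic bound.

**Definition 2.** Let $Q$ be an optimal slice with optimal set $X$, and let $H,R\ge1$. Let $V$ be a nonempty finite set of multipliers with $\mathcal L_0^Q(\lambda)=z_0$ and $\|\lambda\|_1\le R$. The slice is *$(V,H,R)$-conditioned* if the following hold.

- **(G)** For all $x\in Q$, $\ c^\top x+R\|(b-Ax)^+\|_\infty\ge z_0+\operatorname{dist}(x,X)/H$.
- **(S)** If $\bar x\in X$, $\|d\|_\infty\le1/H$ and $\phi^Q(d)<\infty$, then some $x'\in Q$ satisfies
$$Ax'\ge b+d,\qquad\|x'-\bar x\|_\infty\le H\|d\|_\infty,\qquad c^\top x'\le z_0+\max_{\lambda\in V}\lambda^\top d.$$

**Lemma 2.** *Every optimal slice is $(V,H,R)$-conditioned for some $V,H,R$.*

*Proof.* Hoffman's theorem [11] states that for every matrix $F$ there is $H_0>0$ such that $\operatorname{dist}(x,\{x':Fx'\ge g\})\le H_0\|(g-Fx)^+\|_\infty$ for all $x$ and all $g$ for which the system is feasible. Apply it to the matrix with row blocks $A,I,-I,-c^\top$. Put

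$$R=1+\max_{\lambda\in\mathcal V}\|\lambda\|_1,\qquad V=\{\lambda\in\mathcal V:\mathcal L_0^Q(\lambda)=z_0\}.$$

Let $x\in Q$ and $\nu=\|(b-Ax)^+\|_\infty$. Any $\lambda\in V$ shows that $c^\top x+(R-1)\nu\ge z_0$. Therefore

$$c^\top x-z_0+R\nu\ge\max\{\nu,\ c^\top x-z_0\}\ge\operatorname{dist}(x,X)/H_0.$$

For all small $d$, the maximum in (4) is attained in $V$. If also $\phi^Q(d)<\infty$, then $\phi^Q(d)=z_0+\max_{\lambda\in V}\lambda^\top d$. A point $\bar x\in X$ then violates the feasible system

$$x\in Q,\qquad Ax\ge b+d,\qquad c^\top x\le\phi^Q(d)$$

by at most $R\|d\|_\infty$. It is thus within $H_0R\|d\|_\infty$ of a solution. Both properties follow for large enough $H$. ∎

**Lemma 3.** *Let $Q$ be a $(V,H,R)$-conditioned optimal slice, and let $Q'\subseteq Q$ be a box. Suppose that $\Delta$ is admissible for $Q$ and $\delta:=\|\Delta\|\le1/(HR\bar M)$.*

*(a) We have $z^Q(\Delta)\le z_0+R\bar M\delta$.*

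*(b) If $Q'$ lies in the ball of radius $r$ around some $\bar x\in X$, then*
$$\max_{\lambda\in V}\mathcal L^{Q'}_\Delta(\lambda)\ge z^Q(\Delta)-HR\bar M\delta^2-Rr\delta.$$

*(c) If $\|\lambda\|_1\le R$ and $\mathcal L_0^{Q'}(\lambda)\ge z_0+w/H$ with $w\ge2HR\bar M\delta$, then $\mathcal L_\Delta^{Q'}(\lambda)\ge z^Q(\Delta)$.*

*Proof.* For $x,x'\in Q$ and $\|\lambda\|_1\le R$,

$$\|d(x)\|_\infty\le\bar M\delta,\qquad|h_\lambda(x)|\le R\bar M\delta,\qquad|h_\lambda(x)-h_\lambda(x')|\le R\delta\|x-x'\|_\infty.\tag{5}$$

The last two estimates also hold for $\psi=\max_{\lambda\in V}h_\lambda$.

Fix $\bar x\in X$, and let $\hat Q=\{x\in Q:\|x-\bar x\|_\infty\le H\bar M\delta\}$. For each $x\in\hat Q$, admissibility lets us apply (S) with $d=d(x)$. The resulting point lies in $\hat Q$, so $\phi^{\hat Q}(d(x))\le z_0+\max_{\lambda\in V}\lambda^\top d(x)$. Lemma 1, applied to $\hat Q$, gives

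$$z^Q(\Delta)\le z^{\hat Q}(\Delta)\le z_0+\max_{x\in\hat Q}\psi(x).$$

By (5), this proves (a), and also

$$z^Q(\Delta)\le z_0+\psi(\bar x)+HR\bar M\delta^2.$$

For (b), choose $\lambda\in V$ attaining $\psi(\bar x)$. Since $c^\top x+\lambda^\top(b-Ax)\ge z_0$ on $Q$, we get $\mathcal L_\Delta^{Q'}(\lambda)\ge z_0+\psi(\bar x)-Rr\delta$. Combine this with the preceding display.

For (c), (5) gives $\mathcal L_\Delta^{Q'}(\lambda)\ge z_0+2R\bar M\delta-R\bar M\delta$, and (a) applies. ∎

We now build trees inside one slice.

**Lemma 4.** *Let $Q$ be a $(V,H,R)$-conditioned optimal slice. There are trees with root box $Q$ that have the following properties for all $\Delta$ as in Lemma 3.*

*(a) If $X=\{x^*\}$, there is a sliding tree with $4(n-|\mathcal I|)+1$ nodes whose bound is at least $z^Q(\Delta)-3HR^2\bar M\delta^2$. One leaf stores $V$, each other leaf stores one multiplier, and the internal nodes store $0$.*

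*(b) For each $\varepsilon\in(0,1/2]$, there is a tree whose bound is at least $z^Q(\Delta)-9HR^2\bar M\delta^2-\varepsilon\delta$. Its size is $O(\log(1/\varepsilon))$ if $\dim X=0$, and $O(\varepsilon^{-\dim X})$ otherwise.*

*Proof.* For every nonempty box $Q'$ and every vector $\tilde c$, the minimax theorem gives

$$\max_{\lambda\ge0,\ \|\lambda\|_1\le R}\ \min_{x\in Q'}\{\tilde c^\top x+\lambda^\top(b-Ax)\}=\min_{x\in Q'}\{\tilde c^\top x+R\|(b-Ax)^+\|_\infty\}.\tag{6}$$

(a) For $j\notin\mathcal I$, apply (6) and (G) with $Q'=Q$ and $\tilde c=c\mp e_j/H$. We obtain multipliers $\lambda^{j,\pm}$ of $1$-norm at most $R$ such that

$$c^\top x+(\lambda^{j,\pm})^\top(b-Ax)\ge z_0\pm(x_j-x_j^*)/H\qquad\forall x\in Q.$$

To *trim* a box at radius $w$, go through all $j\notin\mathcal I$ and both signs. At each step, split off the part where $\pm(x_j-x_j^*)\ge w$ as a leaf storing $\lambda^{j,\pm}$. The box that remains lies within distance $w$ of $x^*$, and it stores $V$.

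Trim $Q$ at radius $w=2HR\bar M\delta$. This is a sliding tree, because the multipliers do not depend on $w$. By Lemma 3(c), the leaves that were split off have bound at least $z^Q(\Delta)$. By Lemma 3(b), the remaining leaf loses at most $HR\bar M\delta^2+Rw\delta\le3HR^2\bar M\delta^2$.

(b) Let $w_k=2\bar M2^{-k}$, and let $K\ge0$ be least with $2Rw_K\le\varepsilon$. We construct *inner* and *outer* boxes of levels $0,\dots,K$. Inner boxes store $V$, and outer boxes are leaves. The only box of level $0$ is $Q$, which is inner. Level $k\ge1$ is obtained as follows.

- If $\dim X=0$, trim the inner box of level $k-1$ at radius $w_k$. The remaining box is inner and the other pieces are outer.
- Otherwise, bisect every inner box of level $k-1$ in each coordinate in which $Q$ has positive width. The pieces have diameter at most $w_k$. A piece is inner if its distance to $X$ is at most $w_k$, and outer if not. An outer piece stores a maximizer of (6) with $\tilde c=c$.

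In both cases an inner box of level $k$ lies in a ball of radius $2w_k$ around a point of $X$. By (G), an outer box $Q'$ of level $k$ stores some $\lambda$ with $\|\lambda\|_1\le R$ and $\mathcal L_0^{Q'}(\lambda)\ge z_0+w_k/H$.

In the first case the size is $O(K+1)$. In the second, cover $X$ by $O(2^{k\dim X})$ balls of radius $w_k$. Each inner box of level $k$ lies in one of the concentric balls of radius $3w_k$. Such a ball contains $O(1)$ of these boxes, since they are cells of a grid with sides proportional to $w_k$. Summing over $k\le K$ gives size $O(\varepsilon^{-\dim X})$.

Given $\Delta$, let $k\le K$ be largest with $w_k\ge2HR\bar M\delta$. It exists because $w_0\ge2$. Prune the tree below level $k$ and apply (3). The outer leaves have bound at least $z^Q(\Delta)$ by Lemma 3(c). The inner leaves lose at most $HR\bar M\delta^2+2Rw_k\delta$ by Lemma 3(b). If $k=K$, the last term is at most $\varepsilon\delta$. If $k<K$, then $w_k<4HR\bar M\delta$, and the last term is at most $8HR^2\bar M\delta^2$. ∎

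*Proof of Theorem 1.* For part 1, let $\Delta$ be admissible for the optimal slice $Q$. Since $\mathcal L_0^Q\le z_0$, Lemma 1 and (4) give $x\in Q$ and $\mu\in\mathcal V$ with

$$z(\Delta)\le z^Q(\Delta)\le z_0+h_\mu(x).$$

By (3), there are a leaf multiplier $\lambda$ and a point $x'\in[\ell,u]$ with $f_{\mathcal T}(\Delta)\ge z_0+h_\lambda(x')$. The gap is therefore at most

$$h_\mu(x)-h_\lambda(x')=(\mu-\lambda)^\top\Delta_b+\Delta_c^\top(x-x')+(\lambda^\top\Delta_Ax'-\mu^\top\Delta_Ax).$$

As $\lambda,\mu\in[0,\beta]^m$, the three terms are bounded by the three terms in the statement.

For parts 2 and 3, first extend $\mathcal T$ by integer branching. While some leaf has nominal LP value $z_0$ and an unfixed integer variable, split the range of that variable. This process terminates, and all leaves still have LP value at least $z_0$. Those with value exactly $z_0$ are now optimal slices. For some $\gamma>0$, we can add to every other leaf a multiplier whose nominal bound is at least $z_0+\gamma$.

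At each optimal slice, attach the tree of Lemma 4(b) for part 2, or that of Lemma 4(a) for part 3, keeping all multipliers already stored. Lemma 2 makes this possible. The size bounds follow, because the integer branching does not depend on $\varepsilon$.

Let $\Delta$ be admissible for all optimal slices. By continuity and Lemma 3(a), there is $\delta_1>0$, independent of $\varepsilon$, such that for $\|\Delta\|\le\delta_1$:

- Lemma 4 applies to every optimal slice;
- every leaf outside these slices has bound at least $z_0+\gamma/2\ge z(\Delta)$.

Since $z^Q(\Delta)\ge z(\Delta)$ for every slice $Q$, the claimed inequalities follow for $\|\Delta\|\le\delta_1$. For $\|\Delta\|>\delta_1$, part 1 and monotonicity under extension bound the gap by $C_1\|\Delta\|\le(C_1/\delta_1)\|\Delta\|^2$, with $C_1$ independent of $\varepsilon$. ∎

### 3.2 Tightness

We next show that the tree sizes and the exponent in part 2 cannot be improved. For $p\ge0$, consider

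$$\min\{\mathbf 1^\top x:\ \mathbf 1^\top x\ge0,\ x\in[-1,1]^{p+1}\}.\tag{7}$$

Its optimal set $X$ has dimension $p$, and every $\Delta$ with $\Delta_A=0$ and $\|\Delta\|\le1$ is admissible.

**Proposition 1 (Tightness of Theorem 1).** *Fix $C>0$ and $\alpha>1$. Suppose that a non-sliding tree of size $N$ for (7) has gap at most $C\|\Delta\|^\alpha+\varepsilon\|\Delta\|$ for all these perturbations. Then, as $\varepsilon\downarrow0$:*

1. *if $p\ge1$, then $N=\Omega(\varepsilon^{-p})$;*
2. *if $p=0$ and $\alpha=2$, then $N=\Omega(\log(1/\varepsilon))$;*
3. *if $p=0$ and $\alpha>2$, then $N=\Omega(\varepsilon^{-(\alpha-2)/(2\alpha-2)})$.*

*Proof.* The tree stores $N$ pairs $(Q,\lambda)$ of a box and a multiplier.

For part 1, let $n=p+1$ and $\Delta=(0,0,t\mathbf 1)$ with $t>0$ small, so that $z(\Delta)=0$. Almost every $x\in X$ lies on the boundary of no box of the tree. Fix such an $x$. By (3), some pair with $x\in Q$ satisfies

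$$\min_{x'\in Q}(1+t-\lambda)\mathbf 1^\top x'\ge-C(nt)^\alpha-\varepsilon nt,$$

and one pair does so along a sequence $t\downarrow0$. The function $\mathbf 1^\top x'$ takes both signs on $Q$, so letting $t\downarrow0$ forces $\lambda=1$. Dividing by $t$ then shows that the lower corner $a$ of $Q$ satisfies $\mathbf 1^\top a\ge-\varepsilon n$. Hence $\|x-a\|_1=\mathbf 1^\top(x-a)\le\varepsilon n$. So $N$ balls of radius $\varepsilon n$ cover almost all of $X$, which gives $N=\Omega(\varepsilon^{-p})$.

For parts 2 and 3, let $\Delta=(0,t,-t)$ with $0<t\le1/2$. Then $z(\Delta)=t-t^2$, and

$$z(\Delta)-\mathcal L_\Delta^Q(\lambda)=\max_{x\in Q}\,(t+\lambda-1)(x-t).$$

Say that $(Q,\lambda)$ *serves* $t$ if $t\in Q$ and this quantity is at most $E(t)=C(2t)^\alpha+2\varepsilon t$. By (3), every $t$ is served by some pair. If one pair serves $t_1<t_2<t_3<t_4$, then

$$(t_3+\lambda-1)(t_4-t_3)\le E(t_3),\qquad-(t_2+\lambda-1)(t_2-t_1)\le E(t_2).$$

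Dividing and adding gives

$$t_3-t_2\le\frac{E(t_3)}{t_4-t_3}+\frac{E(t_2)}{t_2-t_1}.\tag{8}$$

- Let $\alpha=2$. For $t\ge\varepsilon$ we have $E(t)\le C't^2$ with $C'=4C+2$. Take a geometric progression in $[\varepsilon,1/2]$ with ratio $r=4C'+2$ and $\Omega(\log(1/\varepsilon))$ terms. For any four terms, the right side of (8) is at most $2C't_3/(r-1)<t_3/2$, while the left side is at least $t_3/2$.
- Let $\alpha>2$ and $\tau=\varepsilon^{1/(\alpha-1)}$. On $(0,\tau]$ we have $E(t)\le C'\tau^\alpha$ with $C'=2^\alpha C+2$. Take an arithmetic progression in this interval with step $g=2\sqrt{C'\tau^\alpha}$ and $\Omega(\tau^{1-\alpha/2})$ terms. For any four terms, the right side of (8) is at most $g/2$, while the left side is at least $g$.

In either case a pair serves at most three terms, which proves the bounds. ∎

We now turn to the hypothesis. For a subspace $W\subseteq\mathbb R^m$, let $\mathcal D_W$ consist of all $\Delta$ such that $\Delta_b$ and the columns of $\Delta_A$ lie in $W$. This models perturbations of selected rows, and consistent perturbations of equations written as two inequalities.

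**Proposition 2 (Necessity of admissibility).** *For every feasible $P(0)$ and every $W$, the following are equivalent.*

*(i) All sufficiently small $\Delta\in\mathcal D_W$ are admissible for all optimal slices.*

*(ii) For every $\varepsilon>0$ there is a continuous $f\le z$ with $z(\Delta)-f(\Delta)\le\varepsilon\|\Delta\|$ for all sufficiently small $\Delta\in\mathcal D_W$.*

*Proof.* Theorem 1 shows that (i) implies (ii).

Suppose that (i) fails for the optimal assignment $y$. Then there is $d\in W$ with $\phi^{Q_y}(td)=+\infty$ for all $t>0$. Otherwise, taking a basis of $W$ together with its negatives and using convexity, $\phi^{Q_y}$ would be finite near $0$ in $W$, and all small $\Delta\in\mathcal D_W$ would be admissible for $Q_y$.

Let $Y$ be the set of optimal assignments $y'$ with $\phi^{Q_{y'}}(td)<\infty$ for some $t>0$. Taking convex combinations of feasible points shows that $y\notin\operatorname{conv}Y$. Choose $\pi\in\mathbb R^{\mathcal I}$ with $\pi^\top(y'-y)\ge1$ for all $y'\in Y$, taking $\pi=0$ if $Y=\emptyset$, and extend it by zeros to $\mathbb R^n$. For every small $s>0$,

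$$\liminf_{t\downarrow0}z(0,td,s\pi)\ge z_0+s\pi^\top y+s.$$

To see this, note that the value of each slice is lower semicontinuous, by compactness. Slices in $Y$ satisfy the inequality by the choice of $\pi$. The other optimal slices are infeasible for $t>0$. The non-optimal slices have nominal value above $z_0$, which suffices for small $s$.

A continuous $f\le z$ satisfies $\lim_{t\downarrow0}f(0,td,s\pi)\le z(0,0,s\pi)\le z_0+s\pi^\top y$. So the lower limit of the gap is at least $s$, while $\|\Delta\|\to s\|\pi\|_1$. Hence (ii) fails when $\varepsilon\|\pi\|_1<1$. ∎

## 4 Smoothed analysis

In this section we control both the quadratic constant and the size of the whole tree. Let $[\ell,u]=[0,1]^n$, so that the integer variables are binary, and fix any $A\in[-1,1]^{m\times n}$. Put $q=m+n$. The nominal data $\omega=(b,c)$ are drawn uniformly from an arbitrary axis-parallel cube $\Omega\subseteq\mathbb R^m\times[-1,1]^n$ of side $\sigma\in(0,1]$. Let $N^*$ be the least number of nodes of a pure tree that solves $P(0)$.

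**Theorem 2.** *For each $\eta\in(0,1)$ there is $\Gamma=(q/(\sigma\eta))^{O(1)}$, depending only on $q,\sigma,\eta$, such that the following holds with probability at least $1-\eta$. If $P(0)$ is feasible, then $P(\Delta)$ is feasible whenever $\|\Delta\|\le1/\Gamma$, and there is a sliding tree $\mathcal S$ of size at most $2N^*+4n$ with*

$$z(\Delta)-f_{\mathcal S}(\Delta)\le\Gamma\|\Delta\|^2$$

*for every $\Delta=(\Delta_A,\Delta_b,\Delta_c)$ for which $P(\Delta)$ is feasible.*

**Remark 3.** Only the nominal $b$ and $c$ are random. The perturbation may be chosen adversarially afterwards, and $\kappa_A$ may be arbitrarily large.

The main difficulty is that a tree may have exponentially many leaves, so a union bound cannot give all of them an inverse-polynomial surplus over $z_0$. We instead take the tree of a slightly harder instance, and show by monotonicity that it is usually not much larger.

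### 4.1 Stability of the optimal assignment and basis

In the next two lemmas, $\Omega$ is cut into $G^q$ congruent closed cubes, called *cells*, where $G=\lceil144q^6/(\sigma\eta)^2\rceil$.

**Lemma 5.** *In all but an $\eta$ fraction of the cells, either $P(0)$ is infeasible throughout the cell, or one assignment is optimal throughout the cell.*

*Proof.* For $j\in\mathcal I$, let $z_{j,0}$ and $z_{j,1}$ be the nominal values with $x_j$ fixed to $0$ and to $1$. View these and $z_0$ as functions of $\omega$, with $+\infty$ replaced by $n+1$. There are at most $3n$ such functions. Each takes values in $[-n,n]\cup\{n+1\}$. Each is nondecreasing in every coordinate of $\omega$, because $x\ge0$.

The cells form at most $qG^{q-1}$ diagonal chains, in which the top corner of one cell is the bottom corner of the next. The oscillations of a nondecreasing function telescope along a chain. Hence each function has mean oscillation at most $3nq/G$ over the cells. Put $\theta=\sigma\eta/(4n)$. By Markov's inequality, all the functions oscillate by less than $\theta/2$ on the cell of $\omega$, except with probability at most $18n^2q/(G\theta)\le\eta/2$.

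Fix all data except $c_j$. If both restrictions on $x_j$ are feasible, then $z_{j,1}-z_{j,0}$ equals $c_j$ plus a constant. So the probability that, for some $j$, both are feasible and $|z_{j,1}-z_{j,0}|\le\theta$ is at most $2n\theta/\sigma=\eta/2$.

Outside these two events, feasibility is constant on the cell of $\omega$. If the problem is feasible there, then $|z_{j,1}-z_{j,0}|>\theta$ at $\omega$ for all $j\in\mathcal I$. These differences keep their signs on the cell, and the signs determine the optimal assignment. ∎

Now fix an assignment $y$ and consider the LP over $Q_y$. A *basis* $B$ consists of a set $S$ of rows, a set $J$ of continuous variables with $A_{SJ}$ square and invertible, and a value in $\{0,1\}$ for every other continuous variable. The sets $S$ and $J$ may be empty. The basis determines $x\in Q_y$, the multiplier $\lambda$, the slack $s=Ax-b$ and the reduced cost $\bar c=c-A^\top\lambda$ through the equations $s_S=0$, $\bar c_J=0$, and $\lambda_i=0$ for $i\notin S$. Its *margins* are:

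- $s_i$ for $i\notin S$, and $\lambda_i$ for $i\in S$;
- $x_j$ and $1-x_j$ for $j\in J$;
- $\bar c_j$ or $-\bar c_j$ for each other continuous variable, according to whether $x_j=0$ or $x_j=1$.

Let $U_B\subseteq\mathbb R^q$ be the set of data for which all margins are positive. On $U_B$, complementary slackness shows that $(x,\lambda)$ is the unique optimal pair. This pair determines $B$, so the sets $U_B$ are disjoint. They cover almost all data for which the slice is feasible. Indeed, some basis then has nonnegative margins, and each margin is a nonconstant affine function of $\omega$.

**Lemma 6.** *If the LP over $Q_y$ is feasible throughout $\Omega$, then all but an $\eta$ fraction of the cells are each contained in one set $U_B$.*

*Proof.* We bound the margins from below and then the inverse basis matrix from above.

*Margins.* Let $g$ be one of the at most $4q$ functions $s_i$, $\lambda_i$, $x_j$, $1-x_j$, $\pm\bar c_j$ on $\bigcup_BU_B$, where $j\notin\mathcal I$. Associate with it, respectively, the direction

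$$v=(-e_i,0),\quad(0,A^\top e_i),\quad(Ae_j,0),\quad(-Ae_j,0),\quad(0,\pm e_j).$$

This direction does not depend on $B$, and $\|v\|_\infty\le1$. If $\omega\in U_B$, $g(\omega)>0$ and $0\le t<1-g(\omega)$, then substitution shows that $\omega+tv\in U_B$ and $g(\omega+tv)=g(\omega)+t$.

Put $D=\lceil24q/\eta\rceil$ and $\theta=\sigma/(qD)$. Let $Z$ be the part of $\Omega$ where $0<g<\theta$. The sets $Z+k\theta v$ for $0\le k<D$ are disjoint, since $g\in(k\theta,(k+1)\theta)$ on the $k$-th one. They lie in a cube of side $\sigma(1+1/q)$, whose volume is less than $3\sigma^q$. Thus $Z$ has probability at most $3/D$. So all margins are at least $\theta$, except with probability at most $12q/D\le\eta/2$.

*The inverse.* Put $\tau=q^2/(\eta\sigma^2)$. Raising $b_i$ by $t$ raises the value of the slice by at least $t\lambda_i$. Within $\Omega$ the slice stays feasible, so this increase is at most $\|c\|_1\le n$. Hence $\lambda_i>\tau$ requires $b_i$ to lie within $n/\tau$ of its upper limit, which has probability at most $n/(\tau\sigma)$.

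Now fix $i$, $j\notin\mathcal I$, and all data except $(b_i,c_j)$. On the section of $U_B$ with $i\in S$ and $j\in J$, the map $(b_i,c_j)\mapsto(x_j,\lambda_i)$ is affine with determinant $a^2$, where $a=(A_{SJ}^{-1})_{ji}$.

We claim that different bases have disjoint images. For $(b,c)\in U_B$ and $(b',c')\in U_{B'}$, expanding and using $\lambda^\top s=\lambda'^\top s'=0$ gives

$$(\lambda-\lambda')^\top(b-b')-(c-c')^\top(x-x')=\lambda^\top s'+\lambda'^\top s+\bar c^\top(x'-x)+\bar c'^\top(x-x').$$

If two points of the section have the same image, the left side is zero. The four terms on the right are nonnegative, so they all vanish. Since the margins are positive, the first two give $S=S'$. The last two show that the nonbasic variables and their values agree. Thus $B=B'$, which proves the claim.

The part of the section where $|a|>\tau$ and $\lambda_i\le\tau$ is mapped into $[0,1]\times[0,\tau]$. By the claim, its area is at most $\tau/\tau^2$. Summing over $i$ and $j$, all entries of $A_{SJ}^{-1}$ have absolute value at most $\tau$, except with probability at most

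$$\frac{mn}{\tau\sigma}+\frac{mn}{\tau\sigma^2}\le\frac{q^2}{2\tau\sigma^2}=\frac\eta2.$$

Suppose that both estimates hold at $\omega\in U_B$. Within the cell of $\omega$, each margin of $B$ changes by at most $(mn\tau+1)\sigma/G<q^2\tau\sigma/G$. This is at most $\theta$, because $G\ge q^3D\tau$. So the cell lies in $U_B$. ∎

### 4.2 A small tree with a uniform surplus

*Proof of Theorem 2.* Apply Lemma 5 with $\eta/3$. Then apply Lemma 6 with $\eta/3$ inside each cell that has a common optimal assignment. Except with probability at most $2\eta/3$, either $P(0)$ is infeasible, or $\omega$ lies in a subcell $\Omega'\subseteq U_B$ on which one assignment $y$ is optimal. The side $\rho$ of $\Omega'$ depends only on $q,\sigma,\eta$, and $1/\rho=(q/(\sigma\eta))^{O(1)}$. We condition on such a subcell, on which $\omega$ is uniform.

Each $x_j$ stays in $[0,1]$ while $b_i$ ranges over an interval of length $\rho$. So the entries of $A_{SJ}^{-1}$ have absolute value at most $1/\rho$. Put

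$$R=q^2/\rho,\qquad t=\eta\rho/(6q^2).$$

Since $\lambda_S=A_{SJ}^{-\top}c_J$, we have $\|\lambda\|_1\le R$ throughout $\Omega'$.

*A harder instance.* Let $\chi_j=2y_j-1$ for $j\in\mathcal I$, and $\chi_j=0$ otherwise. Put $g=(-\mathbf 1/(2R),\chi)$. Moving the data along $g$ relaxes the constraints and makes $y$ less attractive. If $\omega$ and $\omega+tg$ both lie in $\Omega'$, they have the same multiplier $\lambda$, and

$$z_0(\omega+tg)=z_0(\omega)+t\|y\|_1-\frac{t\|\lambda\|_1}{2R}\ge z_0(\omega)+t\|y\|_1-\frac t2.$$

Let $Q$ be a box in which some binary variable $x_j$ is fixed at $1-y_j$. Then $\chi^\top x\le\|y\|_1-1$ on $Q$. Consequently, if the LP value of $Q$ at $\omega+tg$ is at least $z_0(\omega+tg)$, then at $\omega$ we have

$$\phi^Q\Big(-\frac t{2R}\mathbf 1\Big)\ge z_0+\frac t2.\tag{9}$$

*The size of its tree.* Let $\tilde N(\omega)$ be the least number of nodes of a pure tree that has $Q_y$ as a leaf and whose leaves all have LP value at least $z_0(\omega)$. Fixing the free binary variables one at a time in the leaf containing $Q_y$ shows that $\tilde N\le N^*+2|\mathcal I|$. The complete tree shows that $F=\log_2\tilde N$ takes values in $[0,n+1]$. The function $F$ is measurable, because LP values are lower semicontinuous.

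In such a tree, every nonempty leaf other than $Q_y$ fixes some $x_j$ at $1-y_j$. By (9), a tree that qualifies at $\omega+tg$ also qualifies at $\omega$. Hence $F(\omega+tg)\ge F(\omega)$ on $\Omega''=\Omega'\cap(\Omega'-tg)$. Moreover,

$$\int_{\Omega''}\big(F(\omega+tg)-F(\omega)\big)\,d\omega\le\int_{\Omega'\setminus\Omega''}F(\omega)\,d\omega\le(n+1)\frac{qt}\rho\,\rho^q.$$

By Markov's inequality, the part of $\Omega''$ where $\tilde N(\omega+tg)>2\tilde N(\omega)$ has conditional probability at most $q^2t/\rho$. The points within distance $t$ of the boundary of $\Omega'$ have conditional probability at most $2qt/\rho$. The sum is at most $\eta/3$. Assume from now on that neither event occurs.

Take a tree attaining $\tilde N(\omega+tg)$. It has at most $2N^*+4|\mathcal I|$ nodes. By (9) and LP duality, each leaf $Q\ne Q_y$ has a multiplier $\mu$ with

$$\mathcal L_0^Q(\mu)-\frac t{2R}\|\mu\|_1\ge z_0+\frac t2.\tag{10}$$

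We store this multiplier at that leaf, and store $0$ at the internal nodes.

*The optimal slice.* The slice $Q_y$ has a unique optimal point $x^*$. We claim that it is $(\{\lambda\},1/t,R)$-conditioned.

For (S), let $\|d\|_\infty\le t$. The basic solution for $b+d$ is feasible and has cost $z_0+\lambda^\top d$. Its distance from $x^*$ is at most $m\|d\|_\infty/\rho\le\|d\|_\infty/t$. This also shows that every $\Delta$ with $\|\Delta\|\le t$ is admissible for $Q_y$.

For (G), let $j\notin\mathcal I$. The point $x^*$ remains optimal for the cost $c\mp te_j$, with a multiplier $\lambda'$ of $1$-norm at most $R$. Hence for all $x\in Q_y$,

$$c^\top x+R\|(b-Ax)^+\|_\infty\ge c^\top x+\lambda'^\top(b-Ax)\ge z_0\pm t(x_j-x_j^*).$$

If there are no continuous variables, (G) is trivial. This proves the claim.

Replace the leaf $Q_y$ by the sliding tree of Lemma 4(a). The resulting tree $\mathcal S$ has one multiplier per node and at most $2N^*+4n$ nodes.

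*The gap.* First let $\delta=\|\Delta\|\le t/(4R)$. Lemma 3(a) gives $z(\Delta)\le z_0+R\delta$, so $P(\Delta)$ is feasible. At a leaf outside $Q_y$ we have $h_\mu\ge-\delta-\|\mu\|_1\delta$. By (10),

$$\mathcal L_\Delta^Q(\mu)\ge z_0+t/2-\delta\ge z_0+R\delta\ge z(\Delta).$$

Lemma 4(a) therefore bounds the gap by $3R^2\delta^2/t$.

Next let $\delta>t/(4R)$, with $P(\Delta)$ feasible. The root is an internal node and stores $0$. So the gap is at most

$$\|c+\Delta_c\|_1\le n+\delta\le q(4R/t)^2\delta^2.$$

The theorem follows with $\Gamma=q(4R/t)^2$. ∎

## 5 Conclusion

We extended the linear gap guarantee of [1] to mixed-integer programs, and showed that branching on continuous variables improves its order to quadratic without changing the online recursion. For fixed trees, the worst-case cost of making the remaining linear term small is determined by the dimension of the optimal set. For most mixed-binary data, a purely quadratic gap with a polynomial constant costs at most a doubling of the smallest nominal tree, plus $4n$ nodes.

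These results concern stored information and online accuracy, and we have not tested them computationally. Theorem 2 asserts that a small tree exists but gives no efficient way to find it, and its polynomial has a large degree that we did not optimize. It also remains open whether a similar size guarantee holds for general integer variables or for branch-and-cut trees.
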